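# A Spherical Band Explains the Super-Linear Convergence of Alternating Minimization for Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Alternating Minimization (AM) for a noiseless mixture of two linear regressions with Gaussian covariates. The main theorem of Ghosh and Ramchandran (2020) states that a well-initialized AM iteration contracts the error super-linearly, with exponent $3/2$. We give a short proof. Every mislabeled covariate points into a thin equatorial band of a fixed three-dimensional subspace. Membership in this band is a Bernoulli variable, independent of the length of the projected covariate, so one exact moment generating function controls all the labeling errors. We neither count these errors nor study the law of a mislabeled sample. The only concentration theorem we use is the textbook bound for sample covariance matrices. The proof also removes a logarithmic factor from the rate and widens the range in which the rate holds.

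## 1 INTRODUCTION

Consider observations of the form

$$
y_i=z_i\langle x_i,\theta_1^*\rangle+(1-z_i)\langle x_i,\theta_2^*\rangle ,
$$

with covariates $x_i\in\mathbb R^d$, hidden labels $z_i\in\{0,1\}$ and unknown regressors $\theta_1^*\ne\theta_2^*$. AM estimates the regressors by repeatedly guessing the labels and refitting by least squares.

Yi et al (2014) [1] proved that AM converges linearly from a good starting point, and Yi et al (2016) [2] extended this to more components. Ghosh and Ramchandran (2020) [3] obtained the exponent $3/2$. Their argument counts the mislabeled samples, using a wedge probability lemma from [1] and Hoeffding's inequality. It then uses a lemma from [2] to show that a covariate remains sub-Gaussian when conditioned on being mislabeled, and applies sub-exponential concentration to a sum with a random number of terms. A singular value bound finishes the proof.

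Several related rates are known. Shen et al (2019) [4] prove super-linear convergence for a different algorithm, iterative least trimmed squares. Chandrasekher et al (2021) [5] obtain the sharp exponent $3/2$ for AM in real phase retrieval through the convex Gaussian min-max theorem. Kwon et al (2021) [6] and Luo et al (2024) [7] establish quadratic rates for population EM in the symmetric mixture $\theta_2^*=-\theta_1^*$. In these last three works a single vector is fitted to all the samples, so the design matrix does not depend on the guessed labels.

Our deterministic steps come from this literature. Comparing the two residuals of a mislabeled sample and treating least squares as a projection are steps of [3]. Bounding the Gram matrix through correctly labeled samples, and using rotation invariance in a low-dimensional subspace, go back to [1, 2]. Our addition is to replace the mislabeled set by a band whose law is explicit, and to use this band on both sides of the least squares inequality.

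**Our Contributions:**

- We prove the main theorem of [3] (Theorem 1). One moment generating function replaces the wedge lemma, the counting lemma, the conditional sub-Gaussian lemma and the concentration of a randomly indexed sum.
- The same argument gives a stronger bound (Theorem 2). It has a basin of constant relative radius and no logarithm in the coefficient of the cubic term. With $n$ samples, the rate persists down to relative error $(\log n)/n$, rather than $\sqrt{(\log n)/n}$.
- A few more lines give the quadratic regime (Theorem 3).

### 1.1 Notations

The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the operator norm for matrices, and $\succeq$ is the positive semidefinite order. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

## 2 AM FOR THE MIXTURE OF REGRESSIONS

As in [3], each round of AM receives a fresh batch of samples. We therefore analyze one round, with a fixed input $(\theta_1,\theta_2)$ and a batch of size $n$ (called $n_1$ in [3]).

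**Algorithm 1 (one round of AM).**

1. Set $J_1=\{i\in[n]:|y_i-\langle x_i,\theta_1\rangle|<|y_i-\langle x_i,\theta_2\rangle|\}$ and $J_2=[n]\setminus J_1$.
2. For $j=1,2$, output $\theta_j^+\in\arg\min_\theta\sum_{i\in J_j}(y_i-\langle x_i,\theta\rangle)^2$.

Let $J_j^*$ be the set of samples generated by $\theta_j^*$. A sample is *mislabeled* if it lies in $J_1\cap J_2^*$ or $J_2\cap J_1^*$.

## 3 MAIN RESULTS

**Assumption 1.** The covariates are i.i.d. $\mathcal N(0,I_d)$, independently of the labels.

We condition on the labels throughout. Write

$$
p_j=\frac{|J_j^*|}{n},\qquad p=\min\{p_1,p_2\}>0,\qquad \Delta=\|\theta_1^*-\theta_2^*\|,
$$

$$
\mathsf{dist}=\max_j\|\theta_j-\theta_j^*\|,\qquad \mathsf{dist}^+=\max_j\|\theta_j^+-\theta_j^*\|.
$$

**Theorem 1** ([3, Theorem 1]). *Fix any $c_2>0$. There is a constant $C$, depending only on a lower bound for $p$ and an upper bound for $\Delta/c_2$, with the following property. If $n\ge Cd$ and*

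$$
c_2\max\{p_1,p_2\}\sqrt{\frac{\log n}{n}}\ \le\ \mathsf{dist}\ \le\ \frac{\Delta}{2\log n}, \tag{1}
$$

*then, with probability at least $1-5n^{-10}$,*

$$
(\mathsf{dist}^+)^2\le\frac{\log n}{4\Delta}\,\mathsf{dist}^3. \tag{2}
$$

The statement in [3] does not display any dependence of its constants on $p$ or $\Delta$. Both dependences are necessary: Appendix B shows that the statement is false without either one. For unit-norm regressors, as in [1], and proportions bounded away from zero, $C$ is an absolute constant once $c_2$ is fixed.

We derive Theorem 1 from the following bound, in which every dependence is explicit.

**Theorem 2.** *There is a universal constant $C_0$ such that the following holds for every $t>0$. If $pn\ge C_0(d+t)$ and $\mathsf{dist}\le\Delta/24$, then, with probability at least $1-5e^{-t}$,*

$$
(\mathsf{dist}^+)^2\le\frac{64}{p}\left(\frac{4\,\mathsf{dist}}{\Delta}+\frac tn\right)\mathsf{dist}^2. \tag{3}
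$$

To read off the rate, put $\eta=320\,\mathsf{dist}/(p\Delta)$. While $\mathsf{dist}/\Delta\ge t/n$, inequality (3) gives $\eta^+\le\eta^{3/2}$. Starting from $\eta\le1/2$, AM therefore reaches any relative error $\epsilon\ge t/n$ in $\mathcal O(\log\log(1/\epsilon))$ rounds, with failure probability at most $5e^{-t}$ per round.

Matching the particular coefficient $\frac14\log n$ in (2) makes our $C$ exponential in $1/p$. Theorem 2 has no such requirement.

### 3.1 Faster Rates: The Quadratic Regime

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\mathsf{dist}\ge\Delta(d+t)/n$. Then, with probability at least $1-7e^{-t}$,*

$$
\mathsf{dist}^+\le\frac{232}{p\Delta}\,\mathsf{dist}^2.
$$

This is a scale-invariant counterpart of [3, Theorem 3]; we do not claim the numerical coefficient $1/2$ printed there. It is proved in Appendix A. Neither appendix is needed for Theorems 1 and 2.

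## 4 PROOF OF THEOREMS 1 AND 2

Put $r=\mathsf{dist}$, $\delta=r/\Delta$, $v=\theta_1^*-\theta_2^*$ and $e_j=\theta_j-\theta_j^*$. Assume the hypotheses of Theorem 2.

**The band.** Let $P$ be the orthogonal projection onto a three-dimensional subspace containing $v,e_1,e_2$. Define

$$
R_i=\|Px_i\|,\qquad B_i=\mathbf 1\{|\langle x_i,v\rangle|\le 2rR_i\}.
$$

(If $d<3$, then for this definition only, pad $v,e_1,e_2$ with zeros and each $x_i$ with independent standard normal coordinates.)

The direction $Px_i/R_i$ is uniform on the two-dimensional sphere and independent of $R_i$. The event $B_i=1$ says that its coordinate along $v/\Delta$ lies in $[-2\delta,2\delta]$. By Archimedes' theorem on the area of a spherical band, this coordinate is uniform on $[-1,1]$. Hence

$$
B_i\sim\mathrm{Bernoulli}(2\delta)\quad\text{and}\quad R_i^2\sim\chi_3^2\quad\text{are independent}. \tag{4}
$$

**Step 1: Mislabeled samples lie in the band.** If $i\in J_1\cap J_2^*$, the labeling rule gives $|\langle x_i,v+e_1\rangle|\le|\langle x_i,e_2\rangle|$. Thus

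$$
|\langle x_i,v\rangle|\le|\langle x_i,e_1\rangle|+|\langle x_i,e_2\rangle|\le2rR_i,
$$

that is, $B_i=1$. The same holds on $J_2\cap J_1^*$ by symmetry.

Fix $j$ and let $h=\theta_j^+-\theta_j^*$. For $i\in J_j$, the residual $\varepsilon_i=y_i-\langle x_i,\theta_j^*\rangle$ equals $\pm\langle x_i,v\rangle$ if $i$ is mislabeled, and $0$ otherwise. So $|\varepsilon_i|\le2rB_iR_i$.

By least squares, $(\langle x_i,h\rangle)_{i\in J_j}$ is an orthogonal projection of $(\varepsilon_i)_{i\in J_j}$. Moreover, $J_j$ contains every $i\in J_j^*$ with $B_i=0$. Therefore

$$
\sum_{i\in J_j^*}(1-B_i)\langle x_i,h\rangle^2\le\sum_{i\in J_j}\langle x_i,h\rangle^2\le\sum_{i\in J_j}\varepsilon_i^2\le4r^2Q,
\qquad Q:=\sum_{i=1}^nB_iR_i^2. \tag{5}
$$

**Step 2: Inside the band.** Since $\mathbb E e^{\chi_k^2/4}=2^{k/2}$, property (4) gives

$$
\mathbb Ee^{Q/4}=\bigl(1+2\delta(2^{3/2}-1)\bigr)^n\le e^{4n\delta}.
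$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$
Q\le16n\delta+4t. \tag{6}
$$

**Step 3: Outside the band.** We use the standard bound for sample covariance matrices [8, Theorem 5.39 and Remark 5.40].

> There is a universal $C_0$ with the following property. Let $a_1,\dots,a_m\in\mathbb R^d$ be i.i.d., with $\mathbb Ee^{\langle a_1,u\rangle^2/4}\le2$ for every unit vector $u$. If $m\ge C_0(d+t)$, then $\|\frac1m\sum_ia_ia_i^\top-\mathbb Ea_1a_1^\top\|\le\frac14$ with probability at least $1-2e^{-t}$.

It applies to $a_i=(1-B_i)x_i$, $i\in J_j^*$, because $|\langle a_i,u\rangle|\le|\langle x_i,u\rangle|$. By Cauchy–Schwarz, every unit vector $u$ satisfies

$$
\mathbb E\langle a_i,u\rangle^2=1-\mathbb E\bigl[B_i\langle x_i,u\rangle^2\bigr]\ge1-\sqrt{2\delta\cdot3}\ge\tfrac12 .
$$

So, with probability at least $1-4e^{-t}$,

$$
\sum_{i\in J_j^*}(1-B_i)x_ix_i^\top\succeq\frac{pn}{4}I_d\qquad\text{for } j=1,2. \tag{7}
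$$

Substituting (6) and (7) into (5) gives $\frac{pn}{4}\|h\|^2\le4r^2(16n\delta+4t)$ for both values of $j$. This is (3), and Theorem 2 is proved. ∎

**Deduction of Theorem 1.** Take $t=10\log n$. The lower bound in (1) gives $n\delta\ge\frac{c_2}{2\Delta}\sqrt{n\log n}$. We can therefore choose $C$, with the stated dependence, so that $n\ge Cd$ implies

$$
pn\ge C_0(d+t),\qquad p\log n\ge2048,\qquad pn\delta\ge5120.
$$

The upper bound in (1) then gives $\delta\le1/24$, and Theorem 2 yields

$$
(\mathsf{dist}^+)^2\le\left(\frac{256}{p}+\frac{640\log n}{pn\delta}\right)\frac{r^3}{\Delta}\le\left(\frac{\log n}{8}+\frac{\log n}{8}\right)\frac{r^3}{\Delta}
$$

with probability at least $1-5n^{-10}$. ∎

**Remark.** Step 3 also repairs a step of [3]. Let $X$ be the full design matrix and $W$ the diagonal indicator matrix of $J_1$. The proof in [3] treats $X(X^\top WX)^{-1}X^\top W$ as non-expansive and then uses the smallest singular value of $X$. That projection is oblique in general. Non-expansiveness holds only on the rows in $J_1$, so a lower bound for those rows, such as (7), is needed.

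## 5 CONCLUSION

The exponent $3/2$ comes from a band of probability $2\,\mathsf{dist}/\Delta$, inside which squared residuals are of order $\mathsf{dist}^2$. Outside the band the labels are correct and the design is well conditioned. Our argument needs the band to be independent of the batch, so, like [3], it does not cover AM without sample splitting.

## SUPPLEMENTARY MATERIAL

### A Proof of Theorem 3

Keep the notation of Section 4. The normal equations read

$$
\Bigl(\sum_{i\in J_j}x_ix_i^\top\Bigr)h=\sum_{i\in J_j}\varepsilon_ix_i. \tag{8}
$$

Suppose first that $d>3$, and split $x_i=Px_i+(I-P)x_i$. Since $|\varepsilon_i|\le2rB_iR_i$, we have $\|\sum_{i\in J_j}\varepsilon_iPx_i\|\le2rQ$.

The set $J_j$ and the residuals $\varepsilon_i$ are functions of $Px_1,\dots,Px_n$. Conditionally on these projections, $\sum_{i\in J_j}\varepsilon_i(I-P)x_i$ is a centered spherical Gaussian vector in dimension $d-3$. Its coordinate variance is $\sum_{i\in J_j}\varepsilon_i^2\le4r^2Q$.

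Markov's inequality, as in Step 2, gives $\mathbb P(\chi^2_{d-3}>2d+4t)\le e^{-t}$. Hence, with probability at least $1-2e^{-t}$,

$$
\Bigl\|\sum_{i\in J_j}\varepsilon_ix_i\Bigr\|\le2r\Bigl(Q+\sqrt{Q(2d+4t)}\Bigr)\qquad\text{for } j=1,2.
$$

For $d\le3$ this inequality always holds, because $\|x_i\|\le R_i$.

By hypothesis $d+t\le n\delta$. On the event (6) we then have $Q\le20n\delta$, so the right side is at most $2r(20+\sqrt{80})n\delta\le58rn\delta$. On the event (7), the matrix in (8) dominates $\frac{pn}{4}I_d$. Thus $\|h\|\le232\,r\delta/p$ for both $j$, with probability at least $1-7e^{-t}$. ∎

### B The Constants Must Depend on $p$ and $\Delta$

**Proposition 1.** *Fix any $C,c_1,c_2>0$. There are instances satisfying $n\ge Cd$ and (1) in which (2) fails with probability greater than $c_1n^{-10}$. Such instances exist (a) with $\Delta=1$, and (b) with $p_1=p_2=1/2$.*

*Proof.* Take $d=2$ and

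$$
\theta_1=\theta_1^*=(\Delta,0),\qquad\theta_2^*=0,\qquad\theta_2=(0,\delta\Delta),
$$

so that $\mathsf{dist}=\delta\Delta$. Almost surely $J_1^*\subseteq J_1$. A sample $x=(a,b)$ from the second component is mislabeled exactly when $|a|<\delta|b|$. This wedge has probability $\frac2\pi\arctan\delta\le\delta$, and it contains

$$
K=\{(a,b):\ \delta/2\le|a|<\delta,\ \ 1\le|b|\le2\}.
$$

For $\delta\le1$, the set $K$ has probability at least $c\delta$, where $c$ denotes a positive universal constant that may change from line to line. In both cases below, the hypotheses hold for all large $n$.

(a) Let $n$ be a perfect square, $|J_1^*|=\sqrt n$, $\Delta=1$ and $\delta=1/(2\log n)$. Put

$$
M=\sum_{i\in J_2^*}\mathbf 1\{x_i\in K\}\,x_ix_i^\top .
$$

By symmetry $\mathbb EM$ is diagonal, and its diagonal entries are at least $cn\delta^3$. Each entry of $M$ has variance $\mathcal O(n)$. By Chebyshev's inequality, $M\succeq cn\delta^3I_2$ with probability tending to one.

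The responses vanish on $J_2^*$, so the projection property of least squares gives

$$
(\theta_1^+)^\top M\theta_1^+\le\sum_{i\in J_1}\langle x_i,\theta_1^+\rangle^2\le\sum_{i\in J_1^*}y_i^2 .
$$

The right side has mean $\sqrt n=o(n\delta^3)$. Hence $\theta_1^+\to0$ and $\|\theta_1^+-\theta_1^*\|\to1$ in probability, while the right side of (2) tends to zero.

(b) Let $n$ be even, $p_1=p_2=1/2$, $\Delta=n^4$ and $\delta=n^{-4}$, so that $\mathsf{dist}=1$. The probability that exactly one sample is mislabeled, and that it lies in $K$, is at least

$$
\tfrac n2\cdot c\delta\,(1-\delta)^{n/2}\ge cn^{-3}.
$$

Independently, $\sum_{i\in J_1^*}\|x_i\|^2\le2n$ with probability at least $1/2$, by Markov's inequality.

When both events occur, consider (8) with $j=1$. Its right side has norm $\Delta|a|\,\|x\|\ge1/2$, where $x=(a,b)$ is the mislabeled covariate, and its matrix has norm at most $2n+5$. So $\mathsf{dist}^+\ge1/(4n+10)$, whereas (2) asserts $(\mathsf{dist}^+)^2\le(\log n)/(4n^4)$. For large $n$, inequality (2) therefore fails with probability at least $cn^{-3}>c_1n^{-10}$. ∎
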